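# A short proof of the oracle inequality for a component density in a two-class mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unknown component of a two-class mixture is estimated at a point by the randomly weighted kernel estimator of Chagny, Channarond, Hoang and Roche, with a bandwidth chosen by a Goldenshluger–Lepski rule. We give a short, self-contained proof of their oracle inequality. The estimated weights are removed by a pointwise comparison before any probability is computed, and one elementary exponential bound then suffices. The argument also shows that the independent sample used to estimate the weights is unnecessary.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density
$$g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],\tag{1}$$
where neither the proportion $\theta$ nor the density $f$ is known. The quantity to be estimated is $f(x_0)$, for a given $x_0\in[0,1]$. In multiple testing, the $X_i$ are $p$-values and $f$ is their density under the alternative.

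Weighted kernel estimators of $f$ were studied by Robin *et al.* [7] and by Nguyen and Matias [6]. Chagny *et al.* [2] obtained an adaptive procedure by combining estimated weights with the selection method of Goldenshluger and Lepski [4]. Their main result, [2, Theorem 1], is an oracle inequality for the pointwise quadratic risk.

Their proof is modelled on Bertin *et al.* [1]. It works conditionally on a second sample, from which the weights are computed. The estimators are then centred on a random function instead of $f$, and their bias is brought back to $f$ through a second random function. A variance bound and two applications of Bernstein's inequality follow, each application with a tail integration in two regimes.

Here the weights are dealt with first. The ideal weight is $f/g$, and a one-line identity shows that the estimated weight is within $\Delta/g$ of it, where $\Delta$ measures the preliminary errors. For a kernel $\varphi$, it is therefore enough to control the empirical means of two *nonrandom* functions, $f\varphi/g$ and $|\varphi|/g$. Both are dominated by a multiple of $|\varphi|$, so the same Chernoff bound applies to both. The oracle inequality then follows from the triangle inequality on a single event.

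This removes the conditioning, the intermediate random targets, the separate variance step and the tail integrals. It also removes a hypothesis, since the weights may now depend on $X_1,\dots,X_n$ in any way.

Several ingredients are known. The selection inequality (11) below is the Goldenshluger–Lepski argument; see [1, Section 2.1] and Lepski [5, Section 2] for abstract forms. Running it on an event of high probability is also done in [1], with an independent sample for the weights. A comparison with ideal weights is used in [6] for a fixed bandwidth. Comte and Rebafka [3] take a related approach to bandwidth selection with estimated weights for biased data. Our contribution is the reduction (9), which makes the comparison for all bandwidths at once, at no further probabilistic cost.

Section 2 introduces the estimators and states a uniform error bound. Section 3 gives the oracle inequality and compares it with the statement in [2]. The proofs are in Section 4 and use no result from the papers above.

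## 2 The family of weighted kernel estimators

### 2.1 Definition of the estimators

Let $K$ be a bounded function supported in $[-a,a]$, with $\int K=1$. Write $k=\|K\|_1\ge1$ and $K_h=K(\cdot/h)/h$. Given preliminary estimators $\tilde\theta_n$ and $\hat g$, the weight function of [2] is
$$\hat w(x)=\frac1{1-\tilde\theta_n}\Big(1-\frac{\tilde\theta_n}{\hat g(x)}\Big),$$
with $\hat w=0$ where $\hat g=0$. For $h,h'>0$, set
$$\hat f_h=\frac1n\sum_{i=1}^n\hat w(X_i)K_h(x_0-X_i),\qquad 
\hat f_{h,h'}=\frac1n\sum_{i=1}^n\hat w(X_i)(K_h\star K_{h'})(x_0-X_i).$$
The point $x_0$ is omitted from the notation. We let $K_0$ be the Dirac mass at $0$, so that $\hat f_{0,h'}=\hat f_{h'}$. In convolutions, $f$ is extended by zero outside $[0,1]$.

The error in the weights has an exact expression.

**Lemma 1.** *At every point of $[0,1]$ where $\hat g\neq0$,*
$$(1-\tilde\theta_n)(\hat wg-f)=(\tilde\theta_n-\theta)(f-1)+\tilde\theta_n\,\frac{\hat g-g}{\hat g}.$$

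Indeed, by (1), both sides equal $\theta+(\tilde\theta_n-\theta)f-\tilde\theta_ng/\hat g$.

### 2.2 A uniform error bound

Let $n\ge3$, $\alpha_n\ge1$, $\delta\in(0,1)$ and $0<\theta\le1-\delta$. Let $\mathcal H_n$ be a nonempty set of at most $n$ bandwidths. Put
$$\mathcal V=\Big[x_0-\frac{2a}{\alpha_n},\,x_0+\frac{2a}{\alpha_n}\Big],\qquad I=\mathcal V\cap[0,1],$$
$$\gamma=\inf_Ig\ge\theta,\qquad G=\sup_Ig,\qquad\hat\gamma=\inf_I|\hat g|.$$
The supremum norm on a set $J$ is denoted by $\|\cdot\|_{\infty,J}$. We use the assumptions of [2].

- **(A1)** $f$ is bounded on $I$, that is, $G<\infty$.
- **(A2)** $\hat\gamma>0$ a.s.
- **(A3)** For each $\nu>0$, there is a constant $C_{g,\nu}$ such that
$$\mathbb P\big(\|(\hat g-g)/\hat g\|_{\infty,I}>\nu\big)\le C_{g,\nu}\,e^{-(\log n)^{3/2}}.$$
- **(A4)** $\delta/2\le\tilde\theta_n\le1-\delta/2$ a.s.
- **(A5)** Almost surely, $\alpha_n\le1/h\le\min\{\hat\gamma n/\log^3n,\ n\}$ for all $h\in\mathcal H_n$.

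No independence between $(\tilde\theta_n,\hat g)$ and the observations is assumed. The sampling error and the preliminary error are measured by
$$s(h)=\Big(\frac{24k^2\|K\|_2^2\,G\log n}{nh}\Big)^{1/2},\qquad
\Delta=\frac{2(1+G)}{\delta^2}|\tilde\theta_n-\theta|+\frac4{\delta\gamma}\|\hat g-g\|_{\infty,I}.$$

**Proposition 1.** *Under (A1)–(A5), there is an event $\Omega$ with $\mathbb P(\Omega^c)\le C_0n^{-4}$ on which $\gamma/2\le\hat\gamma\le1+\gamma$ and*
$$\big|\hat f_{h,h'}-K_h\star K_{h'}\star f(x_0)\big|\le\frac{s(h')}\delta+2k^2\Delta\tag{2}$$
*for all $h\in\mathcal H_n\cup\{0\}$ and $h'\in\mathcal H_n$. The constant $C_0$ depends only on $g$, $\gamma$, $G$, $\|K\|_2$ and $\|K\|_\infty$.*

The centring in (2) involves $f$ itself, so only the ordinary kernel bias will appear. The proof is in Section 4.1.

## 3 Adaptive estimation at a point

The selection rule of [2] is built from
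$$V(h)=\frac{\kappa k^2\|K\|_2^2\,G\log n}{\hat\gamma^2nh},\qquad 
A(h)=\max_{h'\in\mathcal H_n}\big\{(\hat f_{h,h'}-\hat f_{h'})^2-V(h')\big\}_+ .$$
The bandwidth $\hat h$ minimizes $A+V$ over $\mathcal H_n$, and the final estimator is $\hat f(x_0)=\hat f_{\hat h}$. Write $B(h)=\|K_h\star f-f\|_{\infty,\mathcal V}$.

**Theorem 1.** *Suppose that (A1)–(A5) hold and that*
$$\kappa\delta^2\ge192(1+\gamma)^2.\tag{3}$$
*Then, for every $n\ge3$,*
$$\begin{aligned}
\mathbb E\big[(\hat f(x_0)-f(x_0))^2\big]\le{}&C_1\min_{h\in\mathcal H_n}\Big\{B(h)^2+\frac{\log n}{\delta^2\gamma^2nh}\Big\}+\frac{C_2}{\delta^4}\,\mathbb E\big[|\tilde\theta_n-\theta|^2\big]\\
&+\frac{C_3}{\delta^2\gamma^2}\,\mathbb E\big[\|\hat g-g\|_{\infty,I}^2\big]+\frac{C_4}{n^2},
\end{aligned}\tag{4}$$
*where*
$$C_1=36k^2\max\{1,\kappa\delta^2G\|K\|_2^2\},\qquad C_2=4608\,k^4(1+G)^2,$$
$$C_3=18432\,k^4,\qquad C_4=C_0\big(4\|K\|_\infty/\delta+\|f\|_{\infty,I}\big)^2.$$

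This implies [2, Theorem 1]. There, $\theta$ ranges over $[\delta,1-\delta]$, and the second term carries $\delta^{-6}$ and a supremum over $\theta$. That theorem also requires a second sample and a lower bound on $n$ depending on $K$.

Condition (3) is not an added restriction. The choice of $\kappa$ is made inside the proof in [2, Section 6.2], which requires $\kappa\delta^2\ge192(1+\rho\gamma)^2$ for some $\rho>1$. Every such $\kappa$ satisfies (3). In both proofs the leading constant depends on this choice.

**Remark 1.** Three points in the printed statement of [2] need a comment.

1. The last entry of the minimum in (A5) is printed as $1/n$, which no bandwidth can satisfy. The proof there uses $1/h\le n$, as we do.
2. Quantities involving $g$ and $\hat g$ are taken here on $I$. This changes nothing when $\mathcal V\subset[0,1]$, and it gives them a meaning near the endpoints.
3. The dependence on $G$ is attributed there to the constant of the $\hat g$ term. It belongs to the $\tilde\theta_n$ term, as in [2, Propositions 1 and 2], and cannot be removed from that term. To see this, take $\delta=1/4$, $\theta=x_0=1/2$, and $f$ uniform on an interval of length $1/M$ centred at $x_0$. Let $\hat g=g$, $\tilde\theta_n=1/4$, $\alpha_n=\log n$ and $\mathcal H_n=\{n^{-1/2}\}$. By Lemma 1 the bias is $-(M-1)/3$ for large $n$, while every term of the bound except the $\tilde\theta_n$ term tends to zero.

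**Remark 2.** The family $\mathcal H_n$ may also be a data-dependent subset of a fixed grid with at most $n$ points, as in [2, Corollary 1]. The set $\mathcal H$ of Section 4.1 is then extracted from the grid. The same proof gives (4), with the minimum placed under an expectation.

## 4 Proofs

We discard the null set on which (A2), (A4) or (A5) fails. For a function $\psi$ on $[0,1]$, write $P_n\psi=n^{-1}\sum_i\psi(X_i)$ and $P\psi=\int_0^1\psi g$. We need the following classical Chernoff bound, proved in Section 4.3.

**Lemma 2.** *Let $s,\sigma>0$, and let $\psi$ be a nonrandom function with $P(\psi^2)\le\sigma^2$ and $s\|\psi\|_\infty\le2\sigma^2$. Then*
$$\mathbb P(|P_n\psi-P\psi|>s)\le2e^{-ns^2/(4\sigma^2)}.$$

### 4.1 Proof of Proposition 1

We may assume that
$$\gamma^2\|K\|_2^2\log^2n\ge24\,G(1+\gamma)\|K\|_\infty^2.\tag{5}$$
Otherwise $n$ is bounded in terms of $\gamma$, $G$, $\|K\|_2$ and $\|K\|_\infty$, and the claim holds with $\Omega=\emptyset$ and $C_0$ large enough.

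*The weights.* Let $\Omega_0=\{\|1-g/\hat g\|_{\infty,I}\le\nu\}$, with $\nu=1/(1+\gamma)$. On this event, $g/2\le\hat g\le(1+\gamma)g/\gamma$ on $I$, and hence $\gamma/2\le\hat\gamma\le1+\gamma$. Moreover, $|f-1|=|g-1|/(1-\theta)\le(1+G)/\delta$ on $I$. Lemma 1 and (A4) therefore give, on $\Omega_0$,
$$|\hat w-f/g|\le\Delta/g\quad\text{on }I.\tag{6}$$

*The event.* Let $\mathcal H$ be the nonrandom set of those $h\in\mathcal H_n$ for which $\alpha_n\le1/h\le(1+\gamma)n/\log^3n$. By (A5), $\mathcal H=\mathcal H_n$ whenever $\Omega_0$ occurs. For $h\in\mathcal H\cup\{0\}$ and $h'\in\mathcal H$, set
$$\varphi=(K_h\star K_{h'})(x_0-\cdot),\qquad\psi_1=\delta f\varphi/g,\qquad\psi_2=\gamma|\varphi|/g.$$
The function $\varphi$ vanishes outside $\mathcal V$, and $\|\varphi\|_p\le k\|K_{h'}\|_p$ for $p=1,2,\infty$ by Young's inequality. Since $g\ge\delta f$ and $g\ge\gamma$ on $I$, we have $|\psi_j|\le|\varphi|$ for $j=1,2$. Thus
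$$P(\psi_j^2)\le\sigma^2:=k^2\|K\|_2^2G/h',\qquad\|\psi_j\|_\infty\le k\|K\|_\infty/h'.$$
By (5) and the definition of $\mathcal H$,
$$s(h')\le k\gamma\|K\|_2^2/\|K\|_\infty\le k^2\gamma.\tag{7}$$
In particular, $s(h')\|\psi_j\|_\infty\le\sigma^2$. As $ns(h')^2=24\sigma^2\log n$, Lemma 2 shows that the inequality
$$|P_n\psi_j-P\psi_j|\le s(h')\tag{8}$$
fails with probability at most $2n^{-6}$.

Let $\Omega$ be the part of $\Omega_0$ on which (8) holds for all triples $(j,h,h')$. There are at most $2n(n+1)$ of them, so (A3) yields
$$\mathbb P(\Omega^c)\le C_{g,\nu}e^{-(\log n)^{3/2}}+8n^{-4}\le C_0n^{-4}.$$

*The comparison.* We have $\hat f_{h,h'}=P_n(\hat w\varphi)$ and $K_h\star K_{h'}\star f(x_0)=P(f\varphi/g)$. On $\Omega$, (6) gives
$$\big|P_n(\hat w\varphi)-P(f\varphi/g)\big|\le\frac1\delta|P_n\psi_1-P\psi_1|+\frac\Delta\gamma P_n\psi_2.\tag{9}$$
By (8), the first term is at most $s(h')/\delta$. By (8) and (7), $P_n\psi_2\le\gamma\|\varphi\|_1+s(h')\le2k^2\gamma$. This proves (2). ∎

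### 4.2 Proof of Theorem 1

We first work on $\Omega$. Since $\hat\gamma\le1+\gamma$, condition (3) gives $2s(h')/\delta\le\sqrt{V(h')/2}$ for all $h'\in\mathcal H_n$.

Fix $h\in\mathcal H_n$ and put $R=kB(h)+4k^2\Delta$. Because $|K_{h'}\star(K_h\star f-f)(x_0)|\le kB(h)$, inequality (2) implies
$$|\hat f_{h,h'}-\hat f_{h'}|\le\sqrt{V(h')/2}+R,\qquad|\hat f_h-f(x_0)|\le\sqrt{V(h)/2}+R.$$
Squaring and using $(u+v)^2\le2u^2+2v^2$, we obtain
$$A(h)\le2R^2,\qquad(\hat f_h-f(x_0))^2\le V(h)+2R^2.\tag{10}$$
Next, $\hat f_{h,\hat h}=\hat f_{\hat h,h}$, so the definitions of $A$ and $\hat h$ give
$$(\hat f_{\hat h}-\hat f_{h,\hat h})^2+(\hat f_{h,\hat h}-\hat f_h)^2\le A(h)+V(\hat h)+A(\hat h)+V(h)\le2A(h)+2V(h).\tag{11}$$
By (10), (11) and $(u+v+z)^2\le3(u^2+v^2+z^2)$,
$$(\hat f(x_0)-f(x_0))^2\le9V(h)+18R^2\le9V(h)+36k^2B(h)^2+576k^4\Delta^2.$$
In this bound, use $\hat\gamma\ge\gamma/2$ in $V(h)$, together with
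$$\Delta^2\le\frac{8(1+G)^2}{\delta^4}|\tilde\theta_n-\theta|^2+\frac{32}{\delta^2\gamma^2}\|\hat g-g\|_{\infty,I}^2 .$$
Minimizing over $h$ and integrating over $\Omega$ gives the first three terms of (4).

Finally, (A4) and (A5) imply that, almost surely,
$$|\hat f(x_0)|\le\frac2\delta\Big(1+\frac1{\hat\gamma}\Big)\frac{\|K\|_\infty}{\hat h}\le\frac{4\|K\|_\infty}\delta\,n.$$
The contribution of $\Omega^c$ to the risk is therefore at most
$$\big(4\|K\|_\infty/\delta+\|f\|_{\infty,I}\big)^2n^2\,\mathbb P(\Omega^c)\le C_4n^{-2}.$$
This completes the proof. ∎

### 4.3 Proof of Lemma 2

Put $\lambda=s/(2\sigma^2)$, so that $|\lambda\psi|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$P(e^{\lambda\psi})\le1+\lambda P\psi+\lambda^2\sigma^2\le e^{\lambda P\psi+\lambda^2\sigma^2}.$$
By independence of the $X_i$ and Markov's inequality,
$$\mathbb P(P_n\psi-P\psi>s)\le e^{n(\lambda^2\sigma^2-\lambda s)}=e^{-ns^2/(4\sigma^2)}.$$
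The same bound holds for $-\psi$. ∎
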